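\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremintro}{Theorem}
\newcommand{\lp}{\mathbf{LP}}
\newcommand{\opt}{\mathbf{OPT}}

\begin{document}
\title{A Short Proof of the Logarithmic Bound for\\ Graph Clustering in All Parameter Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LambdaPrime clustering objective balances cut edges against cluster sizes through a resolution parameter $\lambda$. Gan, Gleich, Veldt, Wirth, and Zhang showed that $O(\log n)$ solutions approximate its linear programming relaxation within a constant factor for all $\lambda$, and that ring graphs require $\Omega(\log n)$. Their lower bound solves the relaxation exactly, compares its value with a square root, and invokes a theorem on piecewise-linear approximation. We replace these steps with one sum of triangle inequalities and the pigeonhole principle. The proof uses no outside results, gives a bound at least as large for every approximation factor, and does not require the length of the ring to be a power of two.
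\end{abstract}

\section{Introduction}
A graph can have useful clusterings at many scales. Objectives with a resolution parameter let the user choose the scale, but a clustering that scores well at one resolution may score badly at another. This paper concerns the number of solutions one must keep in order to have a good one at every resolution.

\subsection{Clustering in All Parameter Regimes}
Gan et al.~\cite{gan} studied this question for LambdaPrime, which charges $1$ for each edge between clusters and $\lambda\in(0,1)$ for each pair of nodes that share a cluster. For any fixed approximation factor $p>1$, they proved that the worst-case answer on $n$ nodes is $\Theta(\log n)$, both for clusterings and for the linear programming (LP) relaxation. The upper bound comes from a geometric grid of parameter values.

The difficult half is their lower bound~\cite[Theorem 12]{gan}. On the ring with $n=2^k$ nodes, $k\ge3$, a family of feasible LP solutions that contains a $p$-approximation for each $\lambda\in[8/n^2,1/2]$ has size at least
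\begin{equation}\label{eq:B}
B=\Big\lceil \tfrac23\log_{\gamma(pM)}\tfrac n4\Big\rceil,
\quad\text{where } M=\tfrac{4\sqrt2}{3}
\text{ and } \gamma(y)=\big(2y^2-1+2y\sqrt{y^2-1}\big)^2 .
\end{equation}
Their proof, the only earlier one we know, first passes to an equivalent LP of Wirth~\cite{wirth}. It symmetrizes an optimal solution and shows that the common edge length can be taken to be the reciprocal of an integer. Three auxiliary functions then place the optimal value between two multiples of $\sqrt\lambda$. Finally, a transfer lemma imports a lower bound of Magnanti and Stratila~\cite{ms} on approximating the square root.

\subsection{Overview of Contributions}
\paragraph{A Direct Proof of Tightness}
Our contribution is a short proof of the following statement, which implies~\eqref{eq:B}.
\begin{theoremintro}
(Section~\ref{sec:rings}, Theorem~\ref{thm:main}.)
On every ring with $n\ge4$ nodes, approximating LambdaPrime or its LP relaxation within a factor $p$ for all $\lambda\in[8/n^2,1/2]$ takes at least $1+\lfloor\log_{25p^2}(n/4)\rfloor$ solutions.
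\end{theoremintro}
The proof never identifies an optimal solution or the optimal value. It shows directly that no feasible solution is good at two well-separated values of $\lambda$.

\paragraph{Accompanying Results}
So that both halves of the $\Theta(\log n)$ theorem appear here, Section~\ref{sec:upper} gives the known grid argument. Appendix~\ref{app} derives the lower bound for the related LambdaCC objective, and recovers the exact LP value on rings. The proof of the lower bound uses neither of these parts. We do not revisit the separate results of~\cite{gan} on exactly optimal families and on the Frontier Extension algorithm.

\section{The LambdaPrime Objective}
Let $G=(V,E)$ have $n$ nodes. A \emph{feasible solution} $x$ assigns a distance $x_{ij}=x_{ji}\in[0,1]$ to each pair of distinct nodes, subject to the triangle inequalities $x_{ij}\le x_{ik}+x_{kj}$. Its score at parameter $\lambda$ is
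\[
F_\lambda(x)=P(x)+\lambda N(x),\quad\text{where}\quad
P(x)=\sum_{\{i,j\}\in E}x_{ij},\qquad N(x)=\sum_{i<j}(1-x_{ij}).
\]
Every term in these sums is nonnegative. We identify a clustering with the feasible solution that is $0$ within clusters and $1$ between them. For a clustering, $P$ counts the cut edges and $N$ counts the pairs that share a cluster.

Let $\lp(\lambda)$ be the minimum score of a feasible solution, and $\opt(\lambda)$ the minimum score of a clustering. Then $\lp(\lambda)\le\opt(\lambda)$.

\section{Approximate Solutions in All Parameter Regimes}\label{sec:upper}
We begin with the upper bound, following~\cite[Theorem 4]{gan} and~\cite{ms}.

\begin{theorem}\label{thm:upper}
Let $n\ge3$ and $p>1$. There is a family of at most $\lceil\log_p(n/2)\rceil+1$ feasible solutions that contains, for each $\lambda\in(0,1)$, some $x$ with $F_\lambda(x)\le p\,\lp(\lambda)$. The same holds for clusterings, with $\opt$ in place of $\lp$.
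\end{theorem}
\begin{proof}
Every feasible $y$ satisfies
\[
\min\{1,\lambda/\mu\}\,F_\mu(y)\le F_\lambda(y)\le\max\{1,\lambda/\mu\}\,F_\mu(y).
\]
Hence a minimizer at $\mu$ is a $p$-approximation throughout $[\mu/p,\,p\mu]$. These intervals cover $[4/n^2,1)$ if we take $\mu=p^{1-2j}$ for $j=1,\dots,\lceil\log_p(n/2)\rceil$.

For $\lambda<4/n^2$, use the clustering $z$ into connected components. Fix a spanning forest, and join each pair of nodes in a common component by its forest path. Each edge lies on at most $n^2/4$ of these paths, so the triangle inequality gives $N(y)\ge N(z)-\frac{n^2}{4}P(y)$ for every feasible $y$. Thus $F_\lambda(y)\ge\lambda N(z)=F_\lambda(z)$.
\end{proof}

\section{Lower Bounds on Ring Graphs}\label{sec:rings}
In this section $G$ is the ring with $n\ge4$ nodes. Its nodes are the integers modulo $n$, and its edges are the pairs $\{i,i+1\}$.

\subsection{Overview of Proof}
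The parameter $\lambda=2/t^2$ favors clusters of about $t$ nodes. A solution that is good at a large scale $t$ must have small $P$, and one that is good at a small scale $s$ must have small $N$. The triangle inequality, applied at an intermediate scale, prevents one solution from doing both.

\subsection{Two Bounds on the Ring}
\begin{lemma}\label{lem:paths}
For every feasible $x$ and every integer $r$ with $1\le r\le n/2$,
\[
(r-1)\,n\le N(x)+\frac{r^2}{2}\,P(x).
\]
\end{lemma}
\begin{proof}
For $1\le d\le n/2$, the triangle inequality gives $x_{i,i+d}\le x_{i,i+1}+\dots+x_{i+d-1,i+d}$. Summing over all $i$ counts each edge $d$ times, so
\begin{equation}\label{eq:paths}
\sum_{i=1}^n(1-x_{i,i+d})\ge n-d\,P(x).
\end{equation}
Add these inequalities for $d=1,\dots,r-1$. Since each such $d$ is less than $n/2$, no pair of nodes appears twice, and the left sides total at most $N(x)$. The right sides total $(r-1)n-\binom r2P(x)$.
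\end{proof}

\begin{lemma}\label{lem:arcs}
For every integer $t$ with $2\le t\le n/2$, we have $\opt(2/t^2)\le 3n/t$.
\end{lemma}
\begin{proof}
Split the ring into $\lceil n/t\rceil$ arcs of at most $t$ nodes each. This clustering has $P=\lceil n/t\rceil\le2n/t$ and $N\le nt/2$.
\end{proof}

\subsection{Establishing the Lower Bound}
\begin{theorem}\label{thm:main}
Let $p\ge1$, and let $X$ be a set of feasible solutions on the ring with $n\ge4$ nodes. Suppose that for each $\lambda\in[8/n^2,1/2]$, some $x\in X$ has $F_\lambda(x)\le p\,\opt(\lambda)$. Then
\[
|X|\ge1+\big\lfloor\log_{25p^2}(n/4)\big\rfloor .
\]
\end{theorem}
\begin{proof}
Put $q=\lceil4p\rceil\le5p$, and let $T$ consist of those integers $2,\,2q^2,\,2q^4,\dots$ that are at most $n/2$. Then $|T|=1+\lfloor\log_{q^2}(n/4)\rfloor$, so it is enough to show that $|X|\ge|T|$.

For each $t\in T$ we have $2/t^2\in[8/n^2,1/2]$. By Lemma~\ref{lem:arcs}, some $x\in X$ therefore satisfies
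\begin{equation}\label{eq:good}
P(x)+\frac{2}{t^2}\,N(x)\le\frac{3pn}{t}.
\end{equation}
If $|X|<|T|$, then a single $x$ satisfies~\eqref{eq:good} at two scales $s<t$ in $T$. Keeping only the second term at scale $s$, and only the first at scale $t$, we get
\[
N(x)\le\frac{3pns}{2}\qquad\text{and}\qquad P(x)\le\frac{3pn}{t}.
\]
Let $r=qs$. Since $t\ge q^2s$, we have $r\le t\le n/2$ and $r^2\le st$. Lemma~\ref{lem:paths} now gives
\[
4ps-1\;\le\; r-1\;\le\;\frac{3ps}{2}+\frac{st}{2}\cdot\frac{3p}{t}\;=\;3ps .
\]
Thus $ps\le1$, which is impossible because $p\ge1$ and $s\ge2$.
\end{proof}

It remains to compare constants with the original statement.

\begin{corollary}[{\cite[Theorem 12]{gan}}]
Let $p>1$ and $n\ge4$. If a set $X$ of feasible solutions on the ring contains a $p$-approximation to $\lp(\lambda)$ for each $\lambda\in[8/n^2,1/2]$, then $|X|\ge B$, with $B$ as in~\eqref{eq:B}.
\end{corollary}
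\begin{proof}
Theorem~\ref{thm:main} applies because $\lp\le\opt$. Since $\gamma(y)\ge y^4$ for $y\ge1$, and $M^2>3$, we have $\gamma(pM)^{3/2}\ge(pM)^6>25p^2$. Hence $B\le\lceil\log_{25p^2}(n/4)\rceil\le|X|$.
\end{proof}

\section{Related Work}
\paragraph{Clustering with a Resolution Parameter}
LambdaPrime is a variant of the LambdaCC objective of Veldt et al.~\cite{veldt}, and both are weighted cases of Correlation Clustering~\cite{bbc}. The closest work to ours is that of Gan et al.~\cite{gan}. The theorem is theirs, as are the choice of rings, the decomposition $P+\lambda N$, and the use of arcs of $t$ nodes at $\lambda=2/t^2$. Partitions of cycles into arcs appear earlier in the study of modularity by Brandes et al.~\cite{brandes}.

\paragraph{Path Inequalities}
The inequalities summed in Lemma~\ref{lem:paths} are the path constraints of Wirth's relaxation~\cite{wirth}, although we do not need his equivalence theorem. Summing them while counting the load on each edge is the standard weak duality argument for multicommodity flows; see Leighton and Rao~\cite{lr}. Gan et al.\ use path constraints to determine a symmetric optimum. Applying them to an arbitrary member of the family is what lets us omit that analysis.

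\paragraph{Approximating Parametric Objectives}
Magnanti and Stratila~\cite{ms} showed that a line approximates the square root only on an interval whose endpoints have bounded ratio. Theorem~\ref{thm:main} reflects the same phenomenon, but needs only a pairwise comparison of test values, in the manner of a fooling set argument. Nemesch et al.~\cite{survey} survey approximation methods for general parametric problems.

\section{Discussion and Future Work}
The logarithmic lower bound rests on two properties of the ring: it has a cheap partition at every scale, and its nearby pairs can be joined by paths that load the edges evenly. It would be interesting to characterize the graphs on which a similar argument succeeds. Like the bound of Gan et al., ours does not grow without limit as $p\to1$, and we have not tried to optimize its dependence on $p$.

\begin{thebibliography}{9}
\bibitem{bbc} N. Bansal, A. Blum, and S. Chawla. Correlation clustering. \emph{Machine Learning}, 56:89--113, 2004.
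\bibitem{brandes} U. Brandes, D. Delling, M. Gaertler, R. G\"orke, M. Hoefer, Z. Nikoloski, and D. Wagner. On modularity clustering. \emph{IEEE Transactions on Knowledge and Data Engineering}, 20(2):172--188, 2008.
\bibitem{gan} J. Gan, D. F. Gleich, N. Veldt, A. Wirth, and X. Zhang. Graph clustering in all parameter regimes. arXiv:1910.06435, 2019. Conference version in MFCS 2020. Theorem numbers and descriptions of proofs refer to the arXiv version.
\bibitem{lr} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46(6):787--832, 1999.
\bibitem{ms} T. L. Magnanti and D. Stratila. Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148, 2012.
\bibitem{survey} L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544, 2025.
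\bibitem{veldt} N. Veldt, D. F. Gleich, and A. Wirth. A correlation clustering framework for community detection. In \emph{Proceedings of the World Wide Web Conference}, 2018.
\bibitem{wirth} A. Wirth. \emph{Approximation Algorithms for Clustering}. PhD thesis, Princeton University, 2005.
\end{thebibliography}

\appendix
\section{Further Consequences for Ring Graphs}\label{app}
\subsection{The Lower Bound for LambdaCC}
The LambdaCC score of a feasible solution $x$ is
\[
(1-\lambda)\sum_{\{i,j\}\in E}x_{ij}+\lambda\sum_{\{i,j\}\notin E}(1-x_{ij})=F_\lambda(x)-\lambda|E|.
\]
If $x$ is a $p$-approximation for LambdaCC or its relaxation, then $F_\lambda(x)-\lambda|E|\le p\,(\opt(\lambda)-\lambda|E|)$. Since $p\ge1$, it follows that $F_\lambda(x)\le p\,\opt(\lambda)$. Theorem~\ref{thm:main} therefore holds for LambdaCC with the same constants.

\subsection{The Exact LP Value}
Inequality~\eqref{eq:paths} also yields the formula on which the original proof was built.

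\begin{theorem}[{\cite[Theorem 6]{gan}}]
Let $n\ge4$ be even and let $\lambda\in[8/n^2,1/2]$. On the ring, $\lp(\lambda)$ is the minimum over positive integers $t$ of
\[
h(t)=\frac nt+\frac{\lambda n(t-1)}{2}.
\]
\end{theorem}
\begin{proof}
For each $t$, the solution $x_{ij}=\min\{1,\operatorname{dist}(i,j)/t\}$ used in~\cite{gan} is feasible, where $\operatorname{dist}$ is distance in the ring. It has $P=n/t$ and $N\le n\sum_{d=1}^{t-1}(1-d/t)=n(t-1)/2$. Thus $\lp(\lambda)\le h(t)$.

Conversely, write $1/\lambda=\binom t2+\theta t$ with $t$ a positive integer and $0\le\theta<1$. Since $1/\lambda\le n^2/8=\binom{n/2}{2}+\frac n4$, either $t<n/2$, or $t=n/2$ and $\theta\le1/2$. For any feasible $x$, add~\eqref{eq:paths} with weight $1$ for $d=1,\dots,t-1$ and weight $\theta$ for $d=t$. Only antipodal pairs can appear twice, and in that case $2\theta\le1$, so each pair has total weight at most $1$. This gives $N(x)\ge(t-1+\theta)n-P(x)/\lambda$. Hence $F_\lambda(x)\ge\lambda n(t-1+\theta)=h(t)$.
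\end{proof}

\end{document}
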